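\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mH}{\mathbb H}
\newcommand{\mV}{\mathbb V}
\newcommand{\mY}{\mathbb Y}
\newcommand{\mR}{\mathbb R}
\newcommand{\mT}{\mathbb T}
\newcommand{\sF}{\mathscr F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\title[Markov property of reduced wave--heat systems]{A Sharp Threshold for the Markov Property of Reduced Stochastic Wave--Heat Systems on the Torus}
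\author{Claude}
\date{Autonomous unpublished manuscript}
\thanks{{\it AMS Subject Classification:} 60H15, 60G35, 37D10, 60G30}
\thanks{{\it Keywords:} Slow-fast systems in Hilbert spaces, random invariant manifolds, Markov property, Zakai equation, singular measures.}

\begin{document}

\begin{abstract}
We ask whether a slow-fast system, reduced to its random invariant manifold, can be Markov. The slow part is a stochastic wave equation on $\mT^d$, $d=2,3$, forced by a smooth, Lipschitz, increasing and strictly convex function of a fast stochastic heat field. The wave and heat noises are independent, with covariances $(-\Delta)^{-d/2-\beta}$ and $(-\Delta)^{-d/2-\alpha}$, where $\beta>0$ and $0<\alpha<2$. The displacement may feed back into the heat equation if $\beta>\alpha+d/2-1$. First, for regular non-anticipating initial values and any ratio of time scales, we prove that the wave component is Markov if and only if $\beta\geq2+\alpha-d/4$. In this range the heat field is a nonrandom function of the present wave state. Next, for a bounded observation function and independent observation noise, we compare the original filter with the filter started on the manifold above the same wave state. In the same range they solve one closed Zakai equation and are mutually singular, and outside it they are equivalent. We end with an example.
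\end{abstract}

\maketitle

\section{Introduction}

Let $d\in\{2,3\}$ and $\mT^d=(\mR/2\pi\mathbb Z)^d$. We study the slow-fast system
\begin{equation}\label{sys}
\left\{\begin{array}{l}
\partial_t^2v+\gamma\partial_tv-\Delta v=\Pi f(y)+\sigma_1\dot W_1,\\[1mm]
\partial_ty=\frac\kappa\e\Delta y+\frac1\e\Pi g(v)+\frac{\sigma_2}{\sqrt\e}\dot W_2
\end{array}\right.
\end{equation}
for a displacement $v$ and a temperature $y$ with zero spatial mean. Here $\Pi$ subtracts the mean, $\e>0$, and $W_1,W_2$ are independent Wiener processes with covariances $(-\Delta)^{-d/2-\beta}$ and $(-\Delta)^{-d/2-\alpha}$. The slow variable is $x=(v,\partial_tv)$. This is a periodic case of the thermoelastic model in \cite[Example 6.1]{Q}; see also \cite{CCL}.

Random invariant manifolds for such systems were constructed in \cite{CCL,SS,FLD,Q}. On the manifold one has $y_t=\cH^\e(\theta_t\omega,x_t)$, where $\theta_t$ is the Wiener shift, and substitution gives a reduced equation for $x$. Qiao-Zhang-Duan \cite{QZD} used the reduced equation to approximate the nonlinear filter in finite dimensions, and Qiao \cite{Q} did so in Hilbert spaces. Since $\cH^\e$ depends on the past of the noise, the reduced equation is treated in \cite{Q} as non-Markov, and the Zakai equation is set aside for that reason.

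Markov models for the slow variable are usually obtained by approximation. Imkeller-Namachchivaya-Perkowski-Yeong \cite{INPY} proved convergence to the homogenized filter at the rate $\sqrt\e$, and correlated noise is treated in \cite{BNP}. Berry-Harlim \cite{BH} optimized reduced models for linear filtering. R\"ockner-Xie-Yang \cite{RXY} obtained averaging and normal deviations for hyperbolic-parabolic equations.

Here we ask whether the reduced equation can be \emph{exactly} Markov at a fixed $\e$. We know of no earlier treatment of this question. Assume that $f,g$ are smooth with bounded derivatives, that $f'$ is positive and strictly increasing, that $0<\alpha<2$, and that either $g=0$ or $\beta>\alpha+d/2-1$. Put
\[
\beta_c:=2+\alpha-\frac d4 .
\]
For the regular initial values of Definition \ref{adm}, which include points of the manifold, we prove that $x$ is Markov in its own filtration if and only if $\beta\geq\beta_c$ (Theorem \ref{main}). In that case there is one Borel map $\Phi$ with $y_t=\Phi(x_t)$ a.s. for each $t>0$, although $y$ has its own independent noise. For independent observation noise, the filter of $x$ then solves a closed Zakai equation. The same threshold decides whether the original filter and the filter started on the manifold are singular or equivalent (Theorem \ref{filt}).

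Let us describe the methods and their sources. Both directions come from one martingale representation of the wave forced by $f(y)$. For $\beta\geq\beta_c$, correlations between nearby high Fourier modes of $x_t$ give the light ray transform of $f'(y)^2$. Recovering a noise strength from one realization by averaging over high frequencies is an idea of Lassas-P\"aiv\"arinta-Saksman \cite{LPS}, used for random sources in \cite{LLW}. Inverting the light ray transform by analytic continuation is classical, see Stefanov \cite{St}. In our problem the strength is a hidden random field. Moreover, for $\beta_c\leq\beta<2+\alpha$ the wave that carries it is strictly smoother than the wave generated by $W_1$. For $\beta<\beta_c$ we bound a relative entropy by a Schatten $4$-norm, adapting the martingale embedding method of Eldan-Mikulincer-Zhai \cite{EMZ}. Fourth-power conditions for random translations with independent coordinates appear in \cite{KS}. Lastly, rapidly oscillating shifts of the slow path show that $x$ can be Markov only if it determines $y$.

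Section \ref{pre} collects notation and known facts, and Section \ref{fra} gives the hypotheses. The threshold is proved in Section \ref{mar} and applied to filtering in Section \ref{fil}. Section \ref{exa} contains an example and Section \ref{con} concluding remarks. Proposition \ref{reg} is proved in Section \ref{app}.

Throughout, $\e$ is fixed. Constants $C$ may vary from line to line and may depend on $\e$ and on the time horizon.

\section{Preliminaries}\label{pre}

\subsection{Notation and terminology}
We give $\mT^d$ its normalized measure and write $e_k(\xi)=e^{ik\cdot\xi}$ and $u=\sum_k\hat u_ke_k$. The norm of the Sobolev space $H^\rho$ is $\|\cdot\|_\rho$, and $\dot H^\rho$ consists of its real elements of mean zero. The multiplier $\Lambda^\rho$ has symbol $|k|^\rho$ for $k\neq0$ and annihilates constants. The space $\mV^\rho:=\dot H^{\rho+1}\times\dot H^\rho$ has squared norm $\|\Lambda^{\rho+1}v\|_0^2+\|\Lambda^\rho p\|_0^2$.

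Schatten norms are written $\|\cdot\|_{\cS_2}$ (Hilbert-Schmidt) and $\|\cdot\|_{\cS_4}$. A function in a product of operators acts by multiplication. For a Fourier multiplier $D$ we have $\|bD\|_{\cS_2}=\|b\|_0\|D\|_{\cS_2}$. We often use
\begin{equation}\label{heat}
\sum_{k\neq0}|k|^{2u-d}e^{-\tau|k|^2}\leq C_u\tau^{-u},\qquad u,\tau>0.
\end{equation}

Since $d\leq3$, we have $H^1\subset L^4$ and $H^2\subset W^{1,4}\subset L^\infty$. By the product rule and duality,
\begin{equation}\label{mult}
\|bu\|_{\pm1}\leq C\|b\|_{W^{1,4}}\|u\|_{\pm1}.
\end{equation}
For $\rho>0$ and $n=\lfloor\rho\rfloor+1$, Moser's inequality \cite[Chapter 5]{RS} gives
\begin{equation}\label{moser}
\|\varphi(u)\|_\rho\leq C(1+\|u\|_{L^\infty})^n(1+\|u\|_\rho),
\end{equation}
where $C$ depends only on $\rho$, $|\varphi(0)|$ and the sup norms of $\varphi',\dots,\varphi^{(n+1)}$.

\subsection{Measures on Hilbert spaces}
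We use three standard results.

\emph{Girsanov's theorem} (\cite[Theorem 10.14]{DZ} and a stopping argument). Suppose that two well-posed equations, driven by a cylindrical Wiener process $W$, differ by the replacement of $\mathrm dW$ with $\mathrm dW+u\dif t$. If $\int_0^T\|u\|^2\dif t<\infty$ a.s. along both solutions, then their laws on $[0,T]$ are equivalent. The density is $\cE(\int\la u,\mathrm dW\ra)_T$, where $\cE(N)=\exp(N-\la N\ra/2)$.

\emph{The Gaussian zero-one law} \cite[Section 2.5]{Bo}. A Borel set which is invariant, up to null sets, under all Cameron-Martin shifts has measure $0$ or $1$.

\emph{The Lusin-Souslin theorem} \cite[Section 15.A]{Ke}. An injective Borel map between standard Borel spaces has Borel range and a Borel inverse.

\begin{lemma}\label{inj}
If $\varphi:\mR\to\mR$ is Lipschitz and strictly increasing, then $y\mapsto\Pi\varphi(y)$ has a Borel left inverse on $\dot H^0$.
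\end{lemma}
\begin{proof}
The map is continuous. It is injective because, for $y\neq y'$,
\[
\la\Pi\varphi(y)-\Pi\varphi(y'),y-y'\ra=\int(\varphi(y)-\varphi(y'))(y-y')\dif\xi>0.\qedhere
\]
\end{proof}

\section{Framework}\label{fra}

Set $\mH^1=\mV^0$, $\mH^2=\dot H^0$ and $\mH=\mH^1\times\mH^2$. For $x=(v,p)$ put $Ax=(p,\Delta v-\gamma p)$, and let $Ju=(0,\Pi u)$. Then $e^{At}$ is a strongly continuous group on every $\mV^\rho$, and is contractive for $t\geq0$. Our hypotheses are as follows.

\begin{itemize}
\item[$(\mathbf H_1)$] $d\in\{2,3\}$, $\gamma\geq0$, $\kappa>0$ and $\sigma_1\sigma_2\neq0$.
\item[$(\mathbf H_2)$] $W_1,W_2$ are independent two-sided Wiener processes in $\dot H^0$ with covariances $K_1=\Lambda^{-d-2\beta}$ and $K_2=\Lambda^{-d-2\alpha}$, where $\beta>0$ and $0<\alpha<2$.
\item[$(\mathbf H_3)$] $f,g\in C^\infty(\mR)$ vanish at $0$, and each of their derivatives of positive order is bounded. Moreover, $f'$ is positive and strictly increasing.
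\item[$(\mathbf H_4)$] Either $g=0$ or $\beta>\alpha+d/2-1$.
\end{itemize}

As $\alpha+d/2-1<\beta_c$, both sides of the threshold occur with $g\neq0$. Let $\sF_t$ be generated by the increments of $W_1,W_2$ up to time $t$. The coefficients are Lipschitz, so \eqref{sys} has a unique continuous mild solution $z=(x,y)$, which is a homogeneous $(\sF_t)$-Markov process in $\mH$ \cite{DZ}. Subscripts $s,t$ denote time.

Put $\nu=\kappa/\e$, $\sigma=\sigma_2/\sqrt\e$, $S_t=e^{\nu t\Delta}$ and $Q=\Lambda^{-\alpha-d/2}$, and write $W_2=QW$ with $W$ cylindrical. Then
\begin{equation}\label{dec}
x_t=e^{At}x_0+Z_t+Y_t,\qquad y_t=S_ty_0+\Theta_t+y^g_t,
\end{equation}
where
\begin{align*}
Z_t&=\sigma_1\int_0^te^{A(t-s)}J\dif W_1(s),&Y_t&=\int_0^te^{A(t-s)}Jf(y_s)\dif s,\\
\Theta_t&=\sigma\int_0^tS_{t-s}Q\dif W_s,&y_t^g&=\frac1\e\int_0^tS_{t-s}\Pi g(v_s)\dif s.
\end{align*}
The Gaussian field $\Theta_t$ is spatially homogeneous, and its $k$th coefficient has variance at most $C|k|^{-d-2-2\alpha}$. Hence
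\begin{equation}\label{gauss}
\sup_t\mE\big(\|\Theta_t\|_{W^{1,4}}+\|\Theta_t\|_\rho\big)^n<\infty,\qquad\rho<1+\alpha,\quad n\geq1.
\end{equation}
Parabolic smoothing gives
\begin{equation}\label{yg}
\sup_{t\leq T}\|y^g_t\|_\rho\leq C\sup_{t\leq T}\|v_t\|_1,\qquad\rho<3.
\end{equation}

We next recall the manifold of \cite[Lemma 4.1 and Theorem 4.3]{Q}. Suppose that $L:=\max(\|f'\|_\infty,\|g'\|_\infty)<\kappa$, and fix $0<\mu<\kappa-L$. There is $\e_0>0$ such that, for $\e\leq\e_0$, the right-hand side of
\begin{equation}\label{LP}
\begin{aligned}
\bar x_t&=e^{At}x_0-\int_t^0e^{A(t-s)}J\big(f(\bar y_s)\dif s+\sigma_1\dif W_1(s)\big),\\
\bar y_t&=\int_{-\infty}^tS_{t-s}\big(\e^{-1}\Pi g(\bar v_s)\dif s+\sigma\dif W_2(s)\big),\qquad t\leq0,
\end{aligned}
\end{equation}
is a contraction for the norm $\sup_{t\leq0}e^{\mu t/\e}\|\bar z_t\|_{\mH}$. Its fixed point defines $\cH^\e(\omega,x_0):=\bar y_0$, and the graph of $\cH^\e$ is invariant. So the solution $\tilde z$ of \eqref{sys} started at $(x_0,\cH^\e(\omega,x_0))$ solves the reduced system
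\begin{equation}\label{red}
\mathrm d\tilde x_t=\big(A\tilde x_t+Jf(\tilde y_t)\big)\dif t+\sigma_1J\dif W_1,\qquad\tilde y_t=\cH^\e(\theta_t\omega,\tilde x_t).
\end{equation}

\begin{definition}\label{adm}
Let $\mY=W^{1,4}\cap\bigcap_{\rho<1+\alpha}\dot H^\rho$. An initial value $(x_0,y_0)$ is admissible if $x_0\in\mV^{2+\alpha}$ is deterministic, $y_0$ is $\sF_0$-measurable with values in $\mY$, and $\mE\exp(c\|y_0\|_0^2)<\infty$ for some $c>0$.
\end{definition}

\begin{proposition}\label{reg}
Assume $(\mathbf H_1)$--$(\mathbf H_4)$ and let $T>0$.

(i) For an admissible initial value, $y_t\in\mY$ a.s. for each $t$. If $g\neq0$, then $v\in C([0,T];H^{\alpha+d/2})$ a.s. The law of $z$ on $C([0,T];\mH)$ is equivalent to the law obtained when $g$ is replaced by $0$.

(ii) If $L<\kappa$, $\e\leq\e_0$ and $x_0\in\mV^{2+\alpha}$, then $(x_0,\cH^\e(\omega,x_0))$ is admissible, and $\cH^\e(\omega,x_0)\notin H^{1+\alpha}$ a.s.
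\end{proposition}

The proof is postponed to the Appendix.

\section{The Markov property of the reduced system}\label{mar}

Hypotheses $(\mathbf H_1)$--$(\mathbf H_4)$ are in force in this section. We write $b_s=f'(y_s)$, and $a_m(s)$ for the $m$th Fourier coefficient of $b_s^2$.

\subsection{A martingale representation}\label{rep}
In this subsection $g=0$, the admissible initial value is deterministic, and $T>0$ is fixed. Thus $Z$ is independent of $y$ and $Y$. The symbol $\Xi_s$ stands for varying nonnegative random variables with $\sup_{s\leq T}\mE\,\Xi_s^n<\infty$ for every $n$. Define
\[
c(\tau)=\sigma^2\int_0^\tau\|S_uQ\|_{\cS_2}^2\dif u\leq C\tau.
\]
Let $f_\tau$ be the convolution of $f$ with the centered normal law of variance $c(\tau)$, and set $b_{s,\tau}=f_\tau'(S_\tau y_s)$.

\begin{lemma}\label{mart}
We have $Y_T=\bar Y+\int_0^T\Sigma_s\dif W_s$, where $\bar Y$ is deterministic and
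\[
\Sigma_s=\sigma\int_0^{T-s}e^{A(T-s-\tau)}J\,b_{s,\tau}S_\tau Q\dif\tau.
\]
If $1+\alpha<\rho<3+\alpha$, then $\bar Y\in\mV^\rho$, and for some $\vartheta<1$,
\begin{equation}\label{comm}
\|\Lambda^\rho b_{s,\tau}S_\tau Q-b_{s,\tau}\Lambda^\rho S_\tau Q\|_{\cS_2}\leq\Xi_s\tau^{-\vartheta},\qquad0<\tau\leq T.
\end{equation}
Moreover,
\begin{equation}\label{bb}
\|b_{s,\tau}\|_{L^\infty}\leq C,\qquad\|b_s\|_{W^{1,4}}\leq\Xi_s,\qquad\|b_{s,\tau}-b_s\|_0\leq\Xi_s\tau^{1/2}.
\end{equation}
\end{lemma}
\begin{proof}
For fixed $t$ and $\xi$, the process $s\mapsto(S_{t-s}y_s)(\xi)$ is a martingale on $[0,t]$ whose bracket has density $c'(t-s)$. Since $\partial_\tau f_\tau=\frac12c'(\tau)f_\tau''$, It\^o's formula gives
\[
f(y_t)=f_t(S_ty_0)+\sigma\int_0^tb_{s,t-s}S_{t-s}Q\dif W_s.
\]
The integrand is bounded in $\cS_2$. The stochastic Fubini theorem yields the representation, with $\bar Y=\int_0^Te^{A(T-t)}Jf_t(S_ty_0)\dif t$.

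Choose $\rho'<1+\alpha$ so that $\vartheta:=(\rho-\rho')/2<1$. Then $\|S_\tau y_s\|_\rho\leq C\tau^{-\vartheta}\|y_s\|_{\rho'}$ and $\|S_\tau y_s\|_{L^\infty}\leq\|y_s\|_{L^\infty}$. By \eqref{moser}, \eqref{gauss} and the chain rule,
\[
\|f_\tau(S_\tau y_0)\|_\rho\leq C\tau^{-\vartheta},\qquad\|b_{s,\tau}\|_\rho\leq\Xi_s\tau^{-\vartheta},\qquad\|b_{s,\tau}\|_1\leq\Xi_s.
\]
The first bound shows that $\bar Y\in\mV^\rho$. With $b=b_{s,\tau}$, the operator in \eqref{comm} has the matrix
\[
(|k|^\rho-|l|^\rho)\,\hat b_{k-l}\,e^{-\nu\tau|l|^2}|l|^{-\alpha-d/2},\qquad l\neq0.
\]
We have $\big||k|^\rho-|l|^\rho\big|\leq C(|k-l||l|^{\rho-1}+|k-l|^\rho)$. By \eqref{heat}, the $\cS_2$ norm is therefore at most
\[
C\|b\|_1\tau^{-(\rho-1-\alpha)/2}+C\|b\|_\rho\leq\Xi_s\tau^{-\vartheta}.
\]
The first two bounds in \eqref{bb} follow from $(\mathbf H_3)$ and \eqref{gauss}. For the third, use $|f'_\tau-f'|\leq C\sqrt{c(\tau)}$ and $\|S_\tau y_s-y_s\|_0\leq C\tau^{1/2}\|y_s\|_1$.
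\end{proof}

For $|k|>\gamma$ put $\lambda_k=-\gamma/2+i\sqrt{|k|^2-\gamma^2/4}$ and
\[
\psi_k(x)=|k|^{2+\alpha}(\hat p_k-\bar\lambda_k\hat v_k).
\]
Put $\psi_k=0$ for the remaining $k$. We identify a sequence with its Fourier series. If $U_t$ is the multiplier with symbol $e^{\lambda_kt}1_{\{|k|>\gamma\}}$, then $\psi(e^{At}Ju)=U_t\Lambda^{2+\alpha}u$. Define, coefficient by coefficient, the martingale
\[
M(t)=\int_0^tU_{T-s}\,b_s\Lambda^{-d/2}\dif W_s,\quad t\leq T,\qquad M=M(T).
\]

\begin{lemma}\label{lead}
The remainder $R:=\psi(e^{AT}x_0+Y_T)-\frac\sigma\nu M$ satisfies $\mE\|R\|_0^2<\infty$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{mart} with $\rho=2+\alpha$. Since $e^{AT}x_0+\bar Y\in\mV^{2+\alpha}$, only the stochastic integral needs attention. Let $D_\tau=\Lambda^{2+\alpha}S_\tau Q=\Lambda^{2-d/2}S_\tau$. By \eqref{heat}, $\|D_\tau\|_{\cS_2}\leq C\tau^{-1}$ and $\|\Lambda D_\tau\|_{\cS_2}\leq C\tau^{-3/2}$. Using \eqref{bb} and $|\lambda_k|=|k|$, we get
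\begin{align*}
\|(b_{s,\tau}-b_s)D_\tau\|_{\cS_2}&\leq\Xi_s\tau^{-1/2},\\
\|(U_{T-s-\tau}-U_{T-s})b_sD_\tau\|_{\cS_2}&\leq\tau\|\Lambda b_sD_\tau\|_{\cS_2}\leq\Xi_s\tau^{-1/2}.
\end{align*}
These bounds and \eqref{comm} are integrable in $\tau$. So $\psi\Sigma_s$ differs by at most $\Xi_s$ in $\cS_2$ from
\[
\sigma U_{T-s}b_s\int_0^{T-s}D_\tau\dif\tau=\frac\sigma\nu U_{T-s}b_s\Lambda^{-d/2}(I-S_{T-s}).
\]
Finally $\int_0^T\|\Lambda^{-d/2}S_{T-s}\|_{\cS_2}^2\dif s<\infty$, and the It\^o isometry gives the claim.
\end{proof}

\subsection{The case $\beta\geq\beta_c$}
For $m\in\mathbb Z^d\setminus\{0\}$ and an integer $j\geq0$, define
\[
\cQ_N^{m,j}(\phi,\phi')=\sum_{2(\gamma+|m|)<|k|\leq N}\Big(\frac{m\cdot k}{|k|}\Big)^j\phi_{k+m}\overline{\phi'_k}.
\]
For $u\in L^1(\mR_+;\mathbb C)$ let
\[
\mathcal L^{m,j}u=\int_{\mathbb S^{d-1}}(m\cdot\eta)^j\int_0^\infty e^{is\,m\cdot\eta}u(s)\dif s\dif\eta.
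\]
We shall apply $\mathcal L^{m,j}$ to $u_m^T(s):=e^{-\gamma s}a_m(T-s)1_{[0,T]}(s)$. The inner integral is then the $m$th Fourier coefficient of the damped integral of $b^2$ along backward light rays with direction $\eta$.

\begin{lemma}\label{stat}
In the setting of Subsection \ref{rep}, suppose that $\beta\geq\beta_c$. Then
\[
\mE\Big|\frac{\cQ_N^{m,j}(\psi(x_T),\psi(x_T))}{\log N}-\frac{\sigma^2}{\nu^2}\mathcal L^{m,j}u_m^T\Big|\leq\frac{C_{m,j}}{\sqrt{\log N}},\qquad N\geq2.
\]
\end{lemma}
\begin{proof}
We omit the superscripts $m,j$ and first treat $M$. Let $w_k=|k|^{-d}$ and $w_0=0$. With $b=b_s$, the bracket of the coefficient $k+m$ of $\int b\Lambda^{-d/2}\dif W$ with the conjugate of its coefficient $k$ has density
\[
C_s(k+m,k)=\sum_n\hat b_{m+n}\overline{\hat b_n}\,w_{k-n}.
\]
Telescoping along a lattice path gives $\sum_k|w_{k-n}-w_k|\leq C|n|$. Also $a_m=\sum_n\hat b_{m+n}\overline{\hat b_n}$. Hence
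\begin{equation}\label{br}
\sum_k|C_s(k+m,k)-w_ka_m(s)|\leq C\|b_s\|_0\|b_s\|_1\leq\Xi_s.
\end{equation}
This holds for $m=0$ as well. Together with the BDG inequality it gives
\begin{equation}\label{Mb}
\mE\sum_{|k|\leq N}|M_k|^2\leq C\log N,\qquad\sup_{t\leq T}\mE\|M(t)\|_{-1}^4\leq C.
\end{equation}

By It\^o's formula, $\cQ_N(M,M)$ is the sum of two stochastic integrals and of
\[
\int_0^T\sum_{2(\gamma+|m|)<|k|\leq N}\Big(\frac{m\cdot k}{|k|}\Big)^je^{(\lambda_{k+m}+\bar\lambda_k)(T-s)}C_s(k+m,k)\dif s.
\]
Here $\lambda_{k+m}+\bar\lambda_k=-\gamma+i\,m\cdot k/|k|+O(1/|k|)$. For $\chi\in C^1(\mathbb S^{d-1})$, comparison with an integral shows that
\[
\sum_{0<|k|\leq N}w_k\chi(k/|k|)=\log N\int_{\mathbb S^{d-1}}\chi\dif\eta+O(\|\chi\|_{C^1}).
\]
So, by \eqref{br}, the bracket term equals $(\log N)\mathcal Lu_m^T$ up to an error bounded in $L^1(\Omega)$.

Each of the two stochastic integrals has the form $\int_0^T\la\Lambda^{-d/2}(b_s\phi_s),\mathrm dW_s\ra$, where $\phi_s$ is an adapted trigonometric polynomial with $\|\phi_s\|_{-1}\leq C\|M(s)\|_{-1}$. As $d\geq2$, \eqref{mult} gives
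\[
\|\Lambda^{-d/2}(b_s\phi_s)\|_0\leq C\|b_s\phi_s\|_{-1}\leq\Xi_s\|M(s)\|_{-1}.
\]
By \eqref{Mb}, these integrals are bounded in $L^2(\Omega)$ uniformly in $N$. Thus
\[
\mE|\cQ_N(M,M)-(\log N)\mathcal Lu_m^T|\leq C.
\]

Now write $\psi(x_T)=\frac\sigma\nu M+R+\zeta$ with $\zeta=\psi(Z_T)$. By Lemma \ref{lead}, \eqref{Mb} and the Cauchy-Schwarz inequality, the terms which pair $R$ with $R$ or with $M$ are $O(\sqrt{\log N})$ in $L^1(\Omega)$.

The sequence $\zeta$ is centered Gaussian and independent of $(M,R)$. Distinct pairs $\{\zeta_k,\zeta_{-k}\}$ are independent, and $\mE\zeta_{k+m}\bar\zeta_k=0$ because $m\neq0$. The assumption $\beta\geq\beta_c$ gives
\[
\mE|\zeta_k|^2\leq C|k|^{4+2\alpha-d-2\beta}\leq C|k|^{-d/2}.
\]
Each summand of $\cQ_N(\zeta,\zeta)$ is centered, and is uncorrelated with all but a bounded number of the others. Consequently
\[
\mE|\cQ_N(\zeta,\zeta)|^2\leq C\sum_{0<|k|\leq N}|k|^{-d}\leq C\log N.
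\]
By conditioning on $(M,R)$, the terms which contain exactly one factor $\zeta$ have second moment at most $C\,\mE\sum_{|k|\leq N+|m|}(|M_k|^2+|R_k|^2)\leq C\log N$. Adding the estimates proves the lemma.
\end{proof}

\begin{theorem}[A nonrandom graph]\label{graph}
Assume $(\mathbf H_1)$--$(\mathbf H_4)$ and $\beta\geq\beta_c$. There are Borel maps $\Phi$ and $\Phi^0_T$, $T>0$, from $\mH^1$ to $\mH^2$ such that, for every admissible initial value and every $T>0$,
\[
y_T=\Phi(x_T)\quad\text{and}\quad y_0=\Phi^0_T(x_T)\qquad a.s.
\]
\end{theorem}
\begin{proof}
Let $N_n=\exp(n^4)$. In the setting of Subsection \ref{rep}, the errors in Lemma \ref{stat} are summable along $N_n$. So almost surely, for all $m\neq0$ and $j\geq0$,
\begin{equation}\label{lim}
\lim_{n\to\infty}\frac{\nu^2}{\sigma^2n^4}\cQ^{m,j}_{N_n}(\psi(x_T),\psi(x_T))=\mathcal L^{m,j}u^T_m.
\end{equation}
This extends to random $y_0$ by conditioning on $\sF_0$. It is a property of the path of $z$, so it extends to $g\neq0$ by Proposition \ref{reg}(i).

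The compactly supported elements of $L^1(\mR_+;\mathbb C)$ form a Borel set. On this set the continuous linear map $u\mapsto(\mathcal L^{m,j}u)_{j\geq0}$ is injective. Indeed, as $d\geq2$, the image of surface measure under $\eta\mapsto m\cdot\eta$ has support $[-|m|,|m|]$. If every $\mathcal L^{m,j}u$ vanishes, the Weierstrass theorem shows that the Fourier transform of $u$ vanishes on that interval. The transform is entire, so $u=0$.

By the Lusin-Souslin theorem and \eqref{lim}, $u_m^T$ is a.s. a Borel function of $x_T$, and this function depends neither on $T$ nor on the initial value. Since $a_m$ is continuous in time,
\[
a_m(T)=\lim_nn\int_0^{1/n}u_m^T\dif s,\qquad a_m(0)=e^{\gamma T}\lim_nn\int_{T-1/n}^Tu_m^T\dif s.
\]
For $m\neq0$ these are the coefficients of $\Pi(f'(y_T)^2)$ and $\Pi(f'(y_0)^2)$. Lemma \ref{inj} with $\varphi=(f')^2$ recovers $y_T$ and $y_0$. We set the maps equal to $0$ wherever a step of this construction is undefined.
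\end{proof}

\subsection{The case $\beta<\beta_c$}
The next lemma is a variant of the entropy estimate of \cite{EMZ}. We write $\mathrm{Ent}(X|X')$ for the relative entropy of the law of $X$ with respect to that of $X'$.

\begin{lemma}\label{ent}
Let $N$ be a continuous martingale in $\mR^n$ with $N_0=0$ and matrix bracket $\int_0^\cdot C_s\dif s$. Let $G$ be an independent standard normal vector. Then
\[
\mathrm{Ent}(G+N_T|G)\leq\frac T2\int_0^T\mE\|C_s\|_{\cS_2}^2\dif s.
\]
\end{lemma}
\begin{proof}
Write $G=B_{2T}/\sqrt{2T}$ for a Brownian motion $B$ independent of $N$. Put
\[
X_s=B_s+\sqrt{2T}N_{s\wedge T},\qquad O_s=(I+2TC_s1_{\{s<T\}})^{1/2}.
\]
By L\'evy's theorem, $B'=\int O^{-1}\dif X$ is a Brownian motion. We have $X_{2T}=B'_{2T}+D$ with $D=\int_0^T(O_s-I)\dif B_s'$. Given the information at time $T$, the vectors $X_{2T}$ and $B'_{2T}$ are normal with covariance $TI$, and their means differ by $D$. Joint convexity of relative entropy gives
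\[
\mathrm{Ent}(G+N_T|G)=\mathrm{Ent}(X_{2T}|B'_{2T})\leq\frac{\mE|D|^2}{2T}.
\]
It remains to use $0\leq\sqrt{1+2Tc}-1\leq Tc$ for each eigenvalue $c$ of $C_s$.
\end{proof}

\begin{theorem}[Equivalence to the free wave]\label{equiv}
Assume $(\mathbf H_1)$--$(\mathbf H_4)$ and $\beta<\beta_c$. Let the initial value be admissible and let $T>0$. If $E\in\sigma(y_s:0\leq s\leq T)$ has positive probability, then the law of $x_T$ given $E$ is equivalent to the Gaussian law $\mathbf n$ of $e^{AT}x_0+Z_T$. In particular, $y_T$ is not a.s. equal to a Borel function of $x_T$.
\end{theorem}
\begin{proof}
The assertions concern only null sets, so by Proposition \ref{reg}(i) we may take $g=0$. Suppose first that $y_0$ is deterministic.

Let $\mathcal C$ be the covariance of $Z_T$ in $\mH^1$. It is block diagonal in the real Fourier basis. In the coordinates $(|k|v,p)$, a block of frequency $|k|$ equals
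\[
\sigma_1^2|k|^{-d-2\beta}\int_0^Te^{A_ks}\begin{pmatrix}0&0\\0&1\end{pmatrix}e^{A_k^*s}\dif s,\qquad A_k=\begin{pmatrix}0&|k|\\-|k|&-\gamma\end{pmatrix}.
\]
The integral is positive definite by the Kalman rank condition. It tends to $\frac12\int_0^Te^{-\gamma s}\dif s\cdot I$ as $|k|\to\infty$. Hence
\begin{equation}\label{CM}
\|\mathcal C^{-1/2}x\|_{\mH^1}\leq C\|x\|_{\mV^{\beta+d/2}}.
\end{equation}

Since $\beta<\beta_c$, we can choose $\rho$ with
\[
\max\{1+\alpha,\beta+d/2\}<\rho<2+\alpha+d/4.
\]
Then $\rho<3+\alpha$, so Lemma \ref{mart} applies. By \eqref{bb} and \eqref{heat},
\[
\|b_{s,\tau}\Lambda^\rho S_\tau Q\|_{\cS_4}\leq C\Big(\sum_{k\neq0}|k|^{4\rho-4\alpha-2d}e^{-4\nu\tau|k|^2}\Big)^{1/4}\leq C\tau^{-(\rho-\alpha-d/4)/2}.
\]
This is integrable at $\tau=0$. Combining it with \eqref{comm}, \eqref{CM} and $\|\cdot\|_{\cS_4}\leq\|\cdot\|_{\cS_2}$, we obtain $\|\mathcal C^{-1/2}\Sigma_s\|_{\cS_4}\leq\Xi_s$.

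Let $\Pi_n$ be the projection onto the frequencies $|k|\leq n$. Apply Lemma \ref{ent} to $G=\mathcal C^{-1/2}\Pi_nZ_T$ and $N=\int\mathcal C^{-1/2}\Pi_n\Sigma\dif W$. This gives
\[
\sup_n\mathrm{Ent}\big(\Pi_n(Z_T+Y_T-\bar Y)\,\big|\,\Pi_nZ_T\big)\leq\frac T2\int_0^T\mE\,\Xi_s^4\dif s<\infty.
\]
The finite-dimensional densities therefore form a uniformly integrable martingale. So the law of $Z_T+Y_T-\bar Y$ is absolutely continuous with respect to that of $Z_T$. By \eqref{CM}, $\bar Y$ is a Cameron-Martin vector. Thus $\mathrm{Law}(x_T)\ll\mathbf n$. Conditioning on $\sF_0$ extends this to random $y_0$.

Now let $\mathbf m$ be the law of $x_T$ given $E$, so that $\mathbf m\ll\mathbf n$. As $Z_T$ is independent of $y$, the measure $\mathbf m$ is a mixture of translates of $\mathbf n$. It is therefore quasi-invariant under Cameron-Martin shifts. So the set $\{\mathrm d\mathbf m/\mathrm d\mathbf n>0\}$ is invariant under these shifts up to null sets, and it has full measure by the zero-one law.

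For the last assertion, choose a Borel set $O$ with $0<\mP(y_T\in O)<1$. If $y_T$ were a function of $x_T$, the laws of $x_T$ given $\{y_T\in O\}$ and given $\{y_T\notin O\}$ would be mutually singular. But both are equivalent to $\mathbf n$.
\end{proof}

\subsection{The threshold}
In general a component of a Markov process can be Markov without determining the other components, see \cite{RP}. The next lemma rules this out for \eqref{sys}. Let $\sF^x_t=\sigma(x_s:0\leq s\leq t)$.

\begin{lemma}\label{nec}
Let the initial value be admissible. If $x$ is Markov with respect to $(\sF^x_t)$, then for each $t>0$, $y_t$ is a.s. a Borel function of $x_t$.
\end{lemma}
\begin{proof}
In this proof, test functions are real trigonometric polynomials of mean zero, and $X_s^\phi=\la f(y_s),\phi\ra$. Fix $t>0$ and a test function $\phi$. By the Markov property, $\delta^{-1}\la p_{t+\delta}-p_t,\phi\ra$ has the same conditional expectation given $\sF_t^x$ as given $x_t$. Insert the wave equation and let $\delta\downarrow0$. We find that
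\[
\cD:=X_t^\phi-\mE[X_t^\phi|x_t]\quad\text{satisfies}\quad\mE[\cD|\sF_t^x]=0.
\]
The variable $\cD$ is a function of $(x_t,y_t)$ and has all moments. By Lemma \ref{inj} with $\varphi=f$, it is enough to prove that $\cD=0$.

\emph{Step 1: shifting the slow path.} Let $\ell$ be smooth and compactly supported in $(0,t)$, with values in a finite-dimensional space of test functions. The process $(v+\ell,p+\dot\ell,y)$ solves \eqref{sys} with the extra wave force $\ddot\ell+\gamma\dot\ell-\Delta\ell$ and with $g(\cdot-\ell)$ in place of $g$. By Proposition \ref{reg}(i), Girsanov's theorem applies. In the density, substitute
\[
\sigma_1\dif W_1=\mathrm dp-(\Delta v-\gamma p+\Pi f(y))\dif s.
\]
The density of the shifted law becomes the product of a positive $\sF^x_t$-measurable factor and $e^{I_\ell}\mathcal G_\ell$, where
\begin{align*}
I_\ell&=-\sigma_1^{-2}\int_0^t\la K_1^{-1}(\ddot\ell+\gamma\dot\ell-\Delta\ell),f(y_s)\ra\dif s,\\
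\mathcal G_\ell&=\cE\Big(\frac1{\e\sigma}\int\la\Lambda^{\alpha+d/2}(g(v-\ell)-g(v)),\mathrm dW\ra\Big)_t.
\end{align*}
The shift preserves both $\cD$ and $\sF_t^x$. So $\cD$ has conditional mean zero under the shifted law too. Dividing by the $\sF^x_t$-measurable factor, we get
\begin{equation}\label{orth}
\mE[\Psi\cD e^{I_\ell}\mathcal G_\ell]=0
\end{equation}
for every $\sF_t^x$-measurable $\Psi$ for which the product is integrable.

\emph{Step 2: oscillating shifts.} Let $\Omega_K=\{\sup_{s\leq t}\|v_s\|_{\alpha+d/2}<K\}$ if $g\neq0$, and $\Omega_K=\Omega$ if $g=0$. These events belong to $\sF_t^x$, and their probabilities tend to $1$. Put $V=\int_0^t(1+\|y_s\|_1^2)\dif s$. By \eqref{dec}, \eqref{yg}, Fernique's theorem and the bound $\int_0^t\|S_sy_0\|_1^2\dif s\leq C\|y_0\|_0^2$, there is $c>0$ with
\begin{equation}\label{expo}
\mE[1_{\Omega_K}e^{cV}]<\infty.
\end{equation}
Apply It\^o's formula to the Fourier truncations of $y$ and pass to the limit in $L^2(0,t;H^1)$. For any test function $\phi'$, the process $X^{\phi'}$ is a semimartingale with martingale part $\sigma\int\la Q(b\phi'),\mathrm dW\ra$ and drift
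\[
-\nu\la\nabla y,\nabla(b\phi')\ra+\e^{-1}\la\Pi g(v),b\phi'\ra+\tfrac12\sigma^2\,\mathrm{tr}K_2\,\la f''(y),\phi'\ra.
\]
On $\Omega_K$ this drift is bounded by $C(1+\|y_s\|_1^2)$.

Fix test functions $\phi_1,\dots,\phi_q$, a real $\chi\in C_c^\infty(0,t)$ and $\delta>0$. Take
\[
\ell_n(s)=\delta\sigma_1^2\sum_{j=1}^qc_{j,n}(s)K_1\phi_j,\qquad c_{j,n}(s)=\chi(s)\frac{\sin(jns)}{jn}.
\]
Integration by parts gives $I_{\ell_n}=N^n_t+r_n$, where
\[
N^n=\delta\sigma\sum_j\int\dot c_{j,n}\la Q(b\phi_j),\mathrm dW\ra
\]
and $r_n$ is a sum of Lebesgue integrals against $c_{j,n}$ and $\dot c_{j,n}$. On $\Omega_K$ we have $|r_n|\leq C\delta V$. The brackets $\la N^n\ra_t$ are bounded by a constant. By the Riemann-Lebesgue lemma, almost surely $r_n\to0$ and
\[
\tfrac12\la N^n\ra_t\to\delta^2\Upsilon,\qquad\Upsilon:=\frac{\sigma^2}4\int_0^t\chi(s)^2\sum_j\|Q(b_s\phi_j)\|_0^2\dif s.
\]
The map $v\mapsto g(v)$ is Lipschitz on bounded subsets of the algebra $H^{\alpha+d/2}$. Hence on $\Omega_K$, $\mathcal G_{\ell_n}$ is the stochastic exponential of a stopped martingale with bracket $O(n^{-2})$. In view of \eqref{expo}, for small $\delta$,
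\begin{equation}\label{strong}
1_{\Omega_K}e^{\la N^n\ra_t/2+r_n}\mathcal G_{\ell_n}\to1_{\Omega_K}e^{\delta^2\Upsilon}\quad\text{in }L^4(\Omega).
\end{equation}

Next, $\cE(N^n)_t$ is bounded in $L^2(\Omega)$ and tends weakly to $1$. To see this, let $\Psi_0$ be bounded and $\sF_0$-measurable, and let $N'$ be an integral of a deterministic function against $(W_1,W)$. Then $\la N',N^n\ra_t\to0$ boundedly, and so
\[
\mE[\Psi_0\cE(N')_t\cE(N^n)_t]=\mE[\Psi_0\cE(N'+N^n)_te^{\la N',N^n\ra_t}]\to\mE\Psi_0=\mE[\Psi_0\cE(N')_t].
\]
The variables $\Psi_0\cE(N')_t$ are total in $L^2(\sF_t)$, which proves the weak convergence.

By \eqref{orth} and \eqref{strong}, $\mE[\Psi1_{\Omega_K}\cD e^{\delta^2\Upsilon}]=0$ for bounded $\sF^x_t$-measurable $\Psi$ and small $\delta$. As $\Upsilon$ is bounded, analyticity extends this to all $\delta$. Let $K\to\infty$, and let $\chi^2\dif s$ converge to the unit mass at $t$. With $\delta^2=4/\sigma^2$ we obtain
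\begin{equation}\label{class}
\mE\Big[\Psi\cD\exp\Big(\sum_j\|Q(b_t\phi_j)\|_0^2\Big)\Big]=0.
\end{equation}

\emph{Step 3: the exponentials generate $\sigma(y_t)$.} Put $b=b_t$, $w'_k=|k|^{-d-2\alpha}$ and $w'_0=0$. By polarization, the variables $\|Q(b\phi')\|_0^2$ determine, for $k\neq0,-m$,
\[
\la Q(be_k),Q(be_{k+m})\ra=\sum_nw'_{k+n}\hat b_n\overline{\hat b_{n-m}}.
\]
Sum over $|k|>N$ and divide by $\sum_{|k|>N}w'_k$. The ratio $\sum_{|k|>N}w'_{k+n}/\sum_{|k|>N}w'_k$ tends to $1$ and is at most $C(1+|n|)^{2\alpha}$. Since $y_t\in\mY$, we have $b\in H^\alpha$. So the limit is $a_m(t)$ by dominated convergence. By Lemma \ref{inj}, these limits determine $y_t$ measurably.

The exponentials in \eqref{class} are bounded and form a multiplicative class. The monotone class theorem gives $\mE[\cD|\sF_t^x\vee\sigma(y_t)]=0$. As $\cD$ is measurable for this $\sigma$-algebra, $\cD=0$.
\end{proof}

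We can now state the main result.

\begin{theorem}[The Markov threshold]\label{main}
Assume $(\mathbf H_1)$--$(\mathbf H_4)$. For every $\e>0$ and every admissible initial value, the following are equivalent:
\begin{itemize}
\item[(a)] $\beta\geq2+\alpha-d/4$;
\item[(b)] there is a Borel map $\Phi:\mH^1\to\mH^2$ such that $y_t=\Phi(x_t)$ a.s. for each $t>0$;
\item[(c)] $x$ is a Markov process in its own filtration;
\item[(d)] for some $t>0$, $y_t$ is a.s. a Borel function of $x_t$.
\end{itemize}
When they hold, let $P_t(x,\cdot)$ be the law at time $t$ of the slow component of \eqref{sys} started at $(x,\Phi(x))$. Then for bounded Borel $\phi$,
\begin{equation}\label{MP}
\mE[\phi(x_{s+t})|\sF_s]=P_t\phi(x_s),\qquad s>0,\quad t\geq0.
\end{equation}
If $L<\kappa$ and $\e\leq\e_0$, all of this applies to the reduced system \eqref{red} started at any $x_0\in\mV^{2+\alpha}$.
\end{theorem}
\begin{proof}
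Theorem \ref{graph} shows that (a) implies (b). Under (b), the Markov property of $z$ gives \eqref{MP}, and hence (c), since $x_0$ is deterministic. Lemma \ref{nec} shows that (c) implies (d), and Theorem \ref{equiv} shows that (d) implies (a). The last assertion follows from Proposition \ref{reg}(ii).
\end{proof}

\begin{remark}
For $\beta\geq\beta_c$ we have $\cH^\e(\theta_t\omega,\tilde x_t)=\Phi(\tilde x_t)$ a.s. for each $t>0$. Thus the memory in \eqref{red} is stored in the present slow state. The map $\Phi$ of Theorem \ref{graph} is unchanged when finitely many Fourier modes are altered, so it does not by itself give a numerical method.
\end{remark}

\section{An exact filter on the slow space}\label{fil}

\subsection{Nonlinear filtering problems}
Suppose that $L<\kappa$ and $\e\leq\e_0$. Fix deterministic $x_0\in\mV^{2+\alpha}$ and $y_0\in\dot H^3$. Let $z$ start at $(x_0,y_0)$, and let $\tilde z$ solve \eqref{red} with $\tilde x_0=x_0$. We add one hypothesis.

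\begin{itemize}
\item[$(\mathbf H_5)$] $W_3$ is a cylindrical Wiener process on a separable Hilbert space $\mH^3$, independent of $(W_1,W_2)$. The map $h:\mH\to\mH^3$ is Borel and $\|h\|_{\mH^3}\leq C_h$.
\end{itemize}

The observation is $r_t=\int_0^th(z_s)\dif s+W_3(t)$ for $t\leq T$, with completed filtration $(\mathcal R_t)$. Put
\[
\Gamma_t=\exp\Big(\int_0^t\la h(z_s),\mathrm dr_s\ra-\frac12\int_0^t\|h(z_s)\|^2\dif s\Big),\qquad\mathrm d\mP^*=\Gamma_T^{-1}\dif\mP.
\]
Under $\mP^*$, $r$ is a cylindrical Wiener process independent of $(W_1,W_2)$, and the law of $(W_1,W_2)$ is unchanged. The unnormalized and normalized filters are
\[
\varrho_t(\phi)=\mE^*[\phi(x_t)\Gamma_t|\mathcal R_t],\qquad\pi_t=\varrho_t/\varrho_t(1).
\]
As in \cite{Q}, we define $\tilde\Gamma_t$, $\tilde\varrho_t$ and $\tilde\pi_t$ by replacing $z$ with $\tilde z$ while keeping $r$ and $\mP^*$.

\begin{remark}
In \cite{Q} the reduced system starts at the point which tracks $z$ exponentially. In general that point depends on the future noise. We start at the $\sF_0$-measurable point above $x_0$, and we make no claim about the anticipating choice.
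\end{remark}

\subsection{The relation between $\pi_t$ and $\tilde\pi_t$}

\begin{theorem}[Closed equation and dichotomy]\label{filt}
Assume $(\mathbf H_1)$--$(\mathbf H_5)$, $L<\kappa$ and $\e\leq\e_0$, with the initial values above.

(i) Let $\beta\geq\beta_c$, take $\Phi$ from Theorem \ref{graph}, and set $h^\Phi(x)=h(x,\Phi(x))$. Then both $\varrho$ and $\tilde\varrho$ solve the Zakai equation on $\mH^1$,
\begin{equation}\label{zakai}
\varrho_t(\phi)=\varrho_s(P_{t-s}\phi)+\int_s^t\la\varrho_u(h^\Phi P_{t-u}\phi),\mathrm dr_u\ra,\qquad0<s\leq t\leq T,
\end{equation}
for bounded Borel $\phi$. Given its value at time $s$, the solution is unique among progressively measurable measure-valued processes with $\sup_t\mE^*\varrho_t(1)^2<\infty$.

(ii) For each $t\in(0,T]$, the measures $\pi_t$ and $\tilde\pi_t$ are a.s. mutually singular if $\beta\geq\beta_c$, and a.s. equivalent if $\beta<\beta_c$.
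\end{theorem}
\begin{proof}
(i) Multiply $\Gamma_t=\Gamma_s+\int_s^t\Gamma_u\la h(z_u),\mathrm dr_u\ra$ by $\phi(x_t)$. Under $\mP^*$ the signal is independent of $r$, so we may integrate it out by the stochastic Fubini theorem. By \eqref{MP} and the identity $h(z_u)=h^\Phi(x_u)$,
\[
\mE^*[\phi(x_t)\Gamma_uh(z_u)|\mathcal R_u]=\varrho_u(h^\Phi P_{t-u}\phi).
\]
The first term is treated in the same way, which gives \eqref{zakai}. The argument also applies to $\tilde z$, with the same $\Phi$.

Let $\delta_t$ be the difference of two solutions. Let $n(t)$ be the supremum of $\mE^*\|\delta_t(\phi)\|^2$ over Borel maps $\phi$ from $\mH^1$ into the unit ball of $\ell^2$. Then $n$ is bounded, and
\[
\mE^*\|\delta_t(\phi)\|^2=\int_s^t\mE^*\|\delta_u(h^\Phi\otimes P_{t-u}\phi)\|^2\dif u.
\]
The map $h^\Phi\otimes P_{t-u}\phi$ takes values in a separable Hilbert space and is bounded by $C_h$. By iteration, $n(t)\leq C(C_h^2(t-s))^j/j!$ for every $j$. Hence $n=0$.

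(ii) By independence under $\mP^*$, $\varrho_t$ is obtained by weighting the law of the signal path with an a.e. positive density and taking the marginal of $x_t$. So a.s. $\pi_t$ is equivalent to $\mathrm{Law}(x_t)$. Likewise $\tilde\pi_t$ is equivalent to $\mathrm{Law}(\tilde x_t)$.

If $\beta<\beta_c$, both laws are equivalent to the law of $e^{At}x_0+Z_t$, by Theorem \ref{equiv}. If $\beta\geq\beta_c$, Theorem \ref{graph} gives $\Phi_t^0(x_t)=y_0$ and $\Phi^0_t(\tilde x_t)=\cH^\e(\omega,x_0)$. The first value lies in $H^{1+\alpha}$, and by Proposition \ref{reg}(ii) the second a.s. does not. So the two laws are carried by disjoint Borel sets.
\end{proof}

\section{An example}\label{exa}

\begin{example}
Take $d=3$, $0<2c<\kappa$ and
\[
f(a)=c\big(a+\sqrt{1+a^2}-1\big),\qquad g(a)=c\sin a.
\]
Let $K_2=(-\Delta)^{-2}$ and $K_1=(-\Delta)^{-q}$ with $q>5/2$. Then $\alpha=1/2$ and $\beta=q-3/2$. Hypotheses $(\mathbf H_1)$--$(\mathbf H_4)$ hold, $L=2c<\kappa$, and $\beta_c=7/4$.

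For $\e\leq\e_0$ and smooth $x_0$, the slow component of \eqref{red} is Markov exactly when $q\geq13/4$. For instance, it is Markov for $K_1=(-\Delta)^{-4}$ and is not Markov for $K_1=(-\Delta)^{-3}$.

Now take $\mH^3=L^2(\mT^3)$, $h(x,y)=\sin v$, independent observation noise and smooth $y_0$. For $q\geq13/4$, the filters $\pi_t$ and $\tilde\pi_t$ have maximal total variation distance at every positive time, however small $\e$ is. For $5/2<q<13/4$ they are equivalent.
\end{example}

\begin{remark}
Some nonlinearity of $f$ is needed in Theorem \ref{graph}. Let $f(a)=ca$ with $c\neq0$, let $g=0$, and take a deterministic initial value. The real Fourier modes of $(v,p,y)$ are then independent. By the Kalman rank condition, each is a nondegenerate Gaussian vector in $\mR^3$ at positive times. So $y_t$ is not a function of $x_t$ for any $\beta$.
\end{remark}

\section{Conclusions}\label{con}

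Under $(\mathbf H_1)$--$(\mathbf H_4)$ and for admissible initial values, the slow component of \eqref{sys} is Markov exactly when $\beta\geq2+\alpha-d/4$. The threshold does not involve $\e$. With independent observation noise, it also separates singularity from equivalence of the original filter and the filter started on the manifold.

Our proofs use the flat torus and the coupling $f(y)$, $g(v)$. We have not treated domains with boundary, the general couplings $f(v,\partial_tv,y)$ and $g(v,\partial_tv,y)$ of \cite{Q}, or the case $d=1$. In dimension one there are only two ray directions, and the inversion in Theorem \ref{graph} breaks down.

\section{Appendix}\label{app}

\begin{proof}[Proof of Proposition \ref{reg}]
(i) Since $1+\alpha<3$, the relations \eqref{dec}, \eqref{gauss} and \eqref{yg} show that $y_t\in\mY$ a.s. They also show that, for $\rho<1+\alpha$, every power of $\|y_t\|_{L^\infty}+\|y_t\|_\rho$ is a.s. integrable on $[0,T]$.

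Let $g\neq0$ and $\rho_*=\alpha+d/2-1$. Then $0<\rho_*<\min\{\beta,1+\alpha\}$. By \eqref{moser}, $f(y)\in L^1(0,T;H^{\rho_*})$ a.s. Moreover, $W_1$ is a Wiener process in $H^{\rho_*}$ and $x_0\in\mV^{\rho_*}$. So \eqref{dec} gives $x\in C([0,T];\mV^{\rho_*})$, and in particular $v\in C([0,T];H^{\alpha+d/2})$. The same reasoning applies to the solution with $g$ replaced by $0$.

The two equations differ by the replacement of $\mathrm dW$ with $\mathrm dW+u\dif t$, where $u=(\e\sigma)^{-1}\Lambda^{\alpha+d/2}g(v)$. As $H^{\alpha+d/2}\subset L^\infty$, \eqref{moser} shows that $\|u\|_0$ is a.s. bounded on $[0,T]$ along both solutions. Girsanov's theorem gives the equivalence.

(ii) Equation \eqref{LP} involves only the noise before time $0$, so $\cH^\e(\cdot,x_0)$ is $\sF_0$-measurable. The contraction property gives
\[
\sup_{t\leq0}e^{\mu t/\e}\|\bar z_t\|_{\mH}\leq C(\|x_0\|_{\mH^1}+\mathcal N),
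\]
where $\mathcal N$ is the same weighted norm of the two stochastic convolutions in \eqref{LP}. It is an a.s. finite seminorm of a Gaussian process. Fernique's theorem gives the required exponential moment.

Next, write
\[
\cH^\e(\omega,x_0)=\sigma\int_{-\infty}^0S_{-s}\dif W_2(s)+\frac1\e\int_{-\infty}^0S_{-s}\Pi g(\bar v_s)\dif s.
\]
We have $\|g(\bar v_s)\|_1\leq C(\omega)e^{-\mu s/\e}$ and $\mu<\kappa$. For $1\leq\rho<3$, the norm of $S_\tau:\dot H^1\to\dot H^\rho$ is at most $C(1+\tau^{-(\rho-1)/2})e^{-\kappa\tau/\e}$. So the second integral lies in $H^\rho$ for all $\rho<3$.

The first integral has independent real Gaussian coefficients, with variances proportional to $|k|^{-d-2-2\alpha}$. As in \eqref{gauss}, it lies in $\mY$ a.s. Since $\sum_{k\neq0}|k|^{-d}=\infty$, its $H^{1+\alpha}$ norm is a.s. infinite. This proves (ii).
\end{proof}

\end{document}
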